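\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\bA}{\bs A}\newcommand{\bC}{\bs C}\newcommand{\bG}{\bs G}
\newcommand{\bJ}{\bs J}\newcommand{\bK}{\bs K}\newcommand{\bN}{\bs N}
\newcommand{\bQ}{\bs Q}\newcommand{\bU}{\bs U}\newcommand{\bX}{\bs X}
\newcommand{\bY}{\bs Y}\newcommand{\bZ}{\bs Z}\newcommand{\bb}{\bs b}
\newcommand{\bc}{\bs c}\newcommand{\be}{\bs e}\newcommand{\bv}{\bs v}
\newcommand{\bx}{\bs x}\newcommand{\bz}{\bs z}\newcommand{\bone}{\bs 1}
\newcommand{\bzero}{\bs 0}\newcommand{\balpha}{\bs\alpha}
\newcommand{\btheta}{\bs\theta}\newcommand{\bdelta}{\bs\delta}
\newcommand{\bzeta}{\bs\zeta}\newcommand{\bGamma}{\bs\Gamma}
\newcommand{\bOmega}{\bs\Omega}
\newcommand{\tbQ}{\widetilde{\bQ}}\newcommand{\tbA}{\widetilde{\bA}}
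\newcommand{\tbalpha}{\widetilde{\balpha}}\newcommand{\tbtheta}{\widetilde{\btheta}}
\newcommand{\tmu}{\widetilde{\mu}}\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hbalpha}{\widehat{\balpha}}\newcommand{\hbtheta}{\widehat{\btheta}}
\newcommand{\htau}{\widehat{\tau}}\newcommand{\hM}{\widehat{M}}
\newcommand{\oX}{\overline{\bX}}\newcommand{\oF}{\overline{F}}
\newcommand{\cA}{\mathcal A}\newcommand{\cG}{\mathcal G}
\newcommand{\vare}{\varepsilon}
\newcommand{\EE}{\operatorname{E}}\newcommand{\PP}{\operatorname{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\OO}{\mathrm{O}}\newcommand{\oo}{\mathrm{o}}
\newcommand{\OP}{\mathrm{O}_{\mathrm P}}\newcommand{\oP}{\mathrm{o}_{\mathrm P}}
\newcommand{\stoch}{\stackrel{\mathrm P}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\Cmu}{\mathbf{C}_\mu}\newcommand{\Cth}{\mathbf{C}_\theta}
\renewcommand{\leq}{\leqslant}\renewcommand{\geq}{\geqslant}

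\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Change detection in INAR($p$) processes:\\
exact rates and limit laws under the alternative hypothesis}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\emph{For a change in the innovation mean of a stable INAR($p$) process with six finite moments, Pap and Szab\'o showed that the maximum of the residual CUSUM process is $n\psi+\OP(n^{1-\gamma})$ for $\gamma<1/4$, and that the change-point estimator has a stochastically bounded error. We assume only finite means and find, for every $\gamma>0$, a necessary and sufficient condition on the innovations for this expansion. The best possible exponent is $1/2$ under finite variance and $1/3$ under infinite variance. The error of the change-point estimator converges in distribution for all but countably many change fractions. Under four moments it converges for every change fraction, jointly with the asymptotically normal maximum, and no moment of lower order suffices for this. Changes in the coefficients are also treated.}
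\end{abstract}

\section{Introduction}

An INAR($p$) process with a change at time $\tau$ is defined by the recursion
\begin{equation}\label{model}
X_k=\sum_{i=1}^p\sum_{j=1}^{X_{k-i}}\xi_{i,k,j}+\vare_k,\qquad k\in\NN,
\end{equation}
where the Bernoulli variables $\xi_{i,k,j}$, the nonnegative integer innovations $\vare_k$ and the initial vector $(X_0,\dots,X_{1-p})$ are independent. For $k\leq\tau$ we have $\EE\xi_{i,k,j}=\alpha_i'$, and $\vare_k$ is distributed as $\vare'$. For $k>\tau$ these are replaced by $\alpha_i''$ and $\vare''$. From observations up to time $n$ one wishes to detect the change and to estimate $\tau$.

CUSUM methods for such problems are surveyed by Cs\"org\H o and Horv\'ath (1997). They were developed for autoregressions by Hu\v skov\'a, Pr\'a\v skov\'a and Steinebach (2007) and Gombay (2008), and for count series by Kang and Lee (2009), Franke, Kirch and Tadjuidje Kamgaing (2012) and, in a sequential setting, Ned\'enyi (2014). Our starting point is Pap and Szab\'o (2013). Let $T_n$ be the maximum of the partial sums of the conditional least squares (CLS) residuals, and let $\htau_n$ be its location. Their Theorems 4.1 and 4.2 state that, if the innovation mean drops and the innovations and initial values have six moments, then
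\begin{equation}\label{old}
T_n=n\psi+\OP(n^{1-\gamma})\quad(0<\gamma<1/4),\qquad \htau_n-\tau=\OP(1),
\end{equation}
with an explicit $\psi>0$. They leave open the extension to $\gamma=1/2$ and the convergence in distribution of $\htau_n-\tau$, and they conjecture that the second rate is optimal.

We answer these questions and determine exactly what the first relation in \eqref{old} requires. Theorem \ref{T1} characterizes, for each $\gamma>0$, all innovation laws with finite mean for which it holds. No regular variation is assumed. The answer is not monotone in the weight of the tails: the remainder has order $n^{2/3}$ for tail index $3/2$, but order $n/\log n$ for tail index $2$. Theorem \ref{T2} proves the second relation under first moments and gives the limit law.

Limit laws described by the maximizer of a two-sided random walk go back to Hinkley (1970); see also Bai (1997). They were obtained for general time series by Ling (2016), and for count series by Cui, Wu and Zheng (2021) and Sheng and Wang (2024). The estimators in those papers optimize an objective function with separate parameters on the two sides of the change. Here a single, misspecified model is fitted to the whole sample, and the variance may be infinite. Moreover, the limiting walk of an integer-valued process can have several maximizers. General results on nonunique maximizers are due to Ferger (2004) and Seijo and Sen (2011). In our problem the choice among the maximizers is made by the direction of the error of the CLS estimate. Under four moments this produces an independent Gaussian vector in the limit law. With fewer moments it can destroy convergence (Proposition \ref{counter}).

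Several ingredients come from earlier work. Centring at the limit of the misspecified estimate follows Hu\v skov\'a et al.\ (2007) and Pap and Szab\'o (2013). The good behaviour of least squares in autoregressions with infinite variance was observed by Hannan and Kanter (1977). For first-order branching processes with regularly varying immigration and no change, Barczy et al.\ (2021) found the limit law of the CLS estimate, and the size of our term $\bJ_n$ is the one identified there. We also use the backward construction of Loynes (1962) and the martingale approximation of Gordin (1969).

We now fix the setting. Throughout, $\tau=\lfloor n\rho\rfloor$ with $\rho\in(0,1)$. The initial vector has an arbitrary law on $\NN_0^p$ that does not depend on $n$. We call a pair $(\balpha,\vare)$, where $\balpha=(\alpha_1,\dots,\alpha_p)^\top$, a \emph{regime} if
\[
\alpha_1+\dots+\alpha_p<1,\qquad 0<\mu:=\EE\vare<\infty,\qquad
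\balpha\ne\bzero\ \text{ or }\ \sigma^2:=\var\vare>0 .
\]
The value $\sigma^2=\infty$ is allowed. Both $(\balpha',\vare')$ and $(\balpha'',\vare'')$ are assumed to be regimes, and their characteristics, such as $\btheta=(\balpha^\top,\mu)^\top$, carry one or two primes.

Section 2 introduces the statistics and their limiting objects, Section 3 states the main results, and Section 4 gives examples. Appendix A collects properties of the recursion, Appendix B proves the main results, and Appendix C contains three lemmas on independent summands. Limits are taken as $n\to\infty$ unless stated otherwise. For positive random $B_n$, the symbol $\OP(B_n)$ means $B_n$ times a tight sequence. We write $\be_i$ for the unit vectors, $\bone$ for the vector of ones, and $c,C$ for positive constants that may vary.

\section{Parameter estimation and the test process}

\subsection{The statistics}
Put $\bX_k=(X_k,\dots,X_{k-p+1})^\top$ and $\bY_k=(\bX_{k-1}^\top,1)^\top$. The CLS estimate and the residuals are
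\[
\hbtheta_n=\begin{bmatrix}\hbalpha_n\\ \hmu_n\end{bmatrix}
=\bQ_n^{-1}\sum_{k=1}^nX_k\bY_k,\qquad
\bQ_k=\sum_{j=1}^k\bY_j\bY_j^\top,\qquad
\hM_k=X_k-\hbtheta_n^\top\bY_k .
\]
We set $\hbtheta_n=\bzero$ if $\bQ_n$ is singular; the probability of this event will tend to zero. For a fixed $\bv\in\RR^{p+1}$ let
\[
S_k=\sum_{j=1}^k\hM_j\,\bv^\top\bY_j,\qquad
T_n=\max_{1\leq k\leq n}S_k,\qquad
\htau_n=\min\{k\geq1:S_k=T_n\}.
\]

\begin{defi}
Condition $\Cmu$ holds if $\balpha'=\balpha''=:\balpha$, $\Delta:=\mu'-\mu''>0$ and $\bv=\be_{p+1}$.
\end{defi}

Under $\Cmu$ we have $S_k=\sum_{j\leq k}\hM_j$. This is the situation of \eqref{old}, without the sixth moments.

\subsection{The limiting constants}
Assume $\Cmu$. Let $\bA$ be the companion matrix, $\bA\bx=(\balpha^\top\bx,x_1,\dots,x_{p-1})^\top$, and put
\begin{gather*}
a=\bone^\top\balpha,\qquad r=\rho(1-\rho),\qquad
m=\frac{\rho\mu'+(1-\rho)\mu''}{1-a},\qquad
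\bdelta=\frac{\Delta}{1-a}\bone,\qquad
\bK=\sum_{j\geq0}\bA^j\be_1\be_1^\top(\bA^\top)^j,\\
g=r\,\bdelta^\top\bK^{-1}\bdelta>0,\qquad
s^2=\rho\sigma'^2+(1-\rho)\sigma''^2+m\sum_{i=1}^p\alpha_i(1-\alpha_i)\in(0,\infty].
\end{gather*}
The matrix $\bK$ is positive definite (Section \ref{regr}). With $1/\infty=0$, define $\psi$ and $\tbtheta=(\tbalpha^\top,\tmu)^\top$ by
\begin{equation}\label{const}
\psi=\frac{r\Delta}{1+g/s^2},\qquad
\tbalpha=\balpha+\frac{r\Delta}{s^2+g}\bK^{-1}\bdelta,\qquad
\tmu=m(1-\bone^\top\tbalpha).
\end{equation}

Let $(X'_l)_{l\in\ZZ}$ and $(X''_l)_{l\in\ZZ}$ be the stationary processes of the two regimes. For an arbitrary change with finite variances, the matrices $\bC'=\EE(\bY_0'\bY_0'^\top)$ and $\bC''=\EE(\bY_0''\bY_0''^\top)$ are positive definite, and we put
\begin{equation}\label{const2}
\begin{gathered}
\tbQ=\rho\bC'+(1-\rho)\bC'',\qquad
\tbtheta=\tbQ^{-1}\bigl(\rho\bC'\btheta'+(1-\rho)\bC''\btheta''\bigr),\\
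\psi=\rho(1-\rho)\,\bv^\top\bC'\tbQ^{-1}\bC''(\btheta'-\btheta'').
\end{gathered}
\end{equation}
When both apply, \eqref{const} and \eqref{const2} agree (Section \ref{estim}), and $\psi$ is then the constant of Pap and Szab\'o (2013). In either case we write
\[
R_n=T_n-n\psi .
\]

\begin{defi}
Condition $\Cth$ holds if $\sigma'^2,\sigma''^2<\infty$ and the constant $\psi$ in \eqref{const2} is positive.
\end{defi}

\subsection{The process seen from the change point}
Let $(X^*_l)_{l\in\ZZ}$ be stationary in the first regime for $l\leq0$ and evolve according to the second regime for $l\geq1$. Section \ref{coupling} constructs it on a common probability space with all the samples. Define $W(0)=0$, $\bU(0)=\bzero$ and
\[
W(l)-W(l-1)=(X_l^*-\tbtheta^\top\bY_l^*)\,\bv^\top\bY_l^*,\qquad
\bU(l)-\bU(l-1)=\bY_l^*\,\bv^\top\bY_l^*,\qquad l\in\ZZ .
\]
Let $\cA\subset\ZZ$ be the set of maximizers of $W$.

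Next put $\bZ'_l=(X'_l-\tbtheta^\top\bY'_l)\bY'_l$, and define $\bZ''_l$ likewise. If both innovations have four moments, let
\[
\bOmega'=\lim_{k\to\infty}k^{-1}\var(\bZ_1'+\dots+\bZ_k'),
\]
and define $\bOmega''$ likewise. Take $\bN'\sim N(\bzero,\rho\bOmega')$ and $\bN''\sim N(\bzero,(1-\rho)\bOmega'')$, independent of each other and of $X^*$, and set
\begin{equation}\label{limits}
\begin{gathered}
R=\bv^\top\bigl((1-\rho)\bC''\tbQ^{-1}\bN'-\rho\bC'\tbQ^{-1}\bN''\bigr),\qquad
\bzeta=\tbQ^{-1}(\bN'+\bN''),\\
\Lambda=\text{the smallest minimizer of }\bzeta^\top\bU(l)\text{ over }l\in\cA .
\end{gathered}
\end{equation}

\section{The test under the alternative hypothesis}

\subsection{The maximum of the test process}
The criteria are expressed through the tails and the truncated second moments
\[
\oF(x)=\PP(\vare'>x)+\PP(\vare''>x),\qquad
H(x)=\EE\min(\vare'^2,x^2)+\EE\min(\vare''^2,x^2).
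\]

\begin{Thm}\label{T1}
Assume $\Cmu$. Then $T_n/n\stoch\psi$, and the following hold for every $\gamma>0$.
\begin{enumerate}
\item[\textup{(i)}] Let both innovation variances be finite. Then $R_n=\OP(n^{1-\gamma})$ if and only if either
\[
\gamma<\tfrac12\quad\text{and}\quad\oF(x)=\OO\bigl(x^{-2/(1-\gamma)}\bigr)\ \text{ as }x\to\infty,
\]
or $\gamma=\frac12$ and $\EE\vare'^4+\EE\vare''^4<\infty$. In the latter case $n^{-1/2}R_n\distr R$, which is centred normal with positive variance.
\item[\textup{(ii)}] Let at least one innovation variance be infinite. Then $R_n=\OP(n^{1-\gamma})$ if and only if
\[
\gamma\leq\tfrac13,\qquad \oF(x)=\OO\bigl(x^{-1/(1-\gamma)}\bigr)\ \text{ as }x\to\infty,\qquad
\liminf_{x\to\infty}x^{-2\gamma/(1+\gamma)}H(x)>0 .
\]
Moreover, $R_n$ is never $\oP(n^{2/3})$.
\end{enumerate}
\end{Thm}

\begin{remark}
Under finite variances, the first relation in \eqref{old} therefore holds for all $\gamma<1/4$ exactly when all moments of order less than $8/3$ are finite. The last condition in (ii) asks the innovations to be heavy enough. Large innovations remove the bias that the change causes in $\hbalpha_n$, and $H$ measures how fast they do so.
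\end{remark}

\subsection{Estimation of the change point}

\begin{Thm}\label{T2}
Assume $\Cmu$.
\begin{enumerate}
\item[\textup{(i)}] The set $\cA$ is a.s.\ finite and nonempty, and $\PP(\htau_n-\tau\in\cA)\to1$. In particular, $\htau_n-\tau=\OP(1)$.
\item[\textup{(ii)}] For any given pair of regimes and all but countably many $\rho\in(0,1)$, the set $\cA$ is a.s.\ a single point, and $\htau_n-\tau$ converges in distribution to this point.
\item[\textup{(iii)}] If $\EE\vare'^4+\EE\vare''^4<\infty$, then for every $\rho\in(0,1)$
\begin{equation}\label{joint}
\bigl(n^{-1/2}R_n,\ n^{1/2}(\hbtheta_n-\tbtheta),\ \htau_n-\tau\bigr)\distr(R,\bzeta,\Lambda).
\end{equation}
\item[\textup{(iv)}] If $\balpha\neq\bzero$, then $\liminf_n\PP(\htau_n-\tau>L)>0$ for every $L\in\NN$.
\end{enumerate}
\end{Thm}

Part (iv) confirms the conjectured optimality of the rate when $\balpha\ne\bzero$. Section \ref{illus} shows that this restriction cannot be dropped, and that the order four in (iii) cannot be lowered.

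\subsection{Other forms of the alternative}
The next result allows all the coefficients and the innovation law to change together.

\begin{Thm}\label{T3}
Assume $\Cth$. Then $T_n/n\stoch\psi$, and the conclusions of Theorem \ref{T2}\textup{(i)} hold. If both innovations have four moments, then \eqref{joint} holds and $\var R>0$.
\end{Thm}

\begin{remark}
The matrix $\bC'\tbQ^{-1}\bC''=(\rho\bC''^{-1}+(1-\rho)\bC'^{-1})^{-1}$ is positive definite. Hence $\psi>0$ if only the $q$-th parameter changes, downward, and $\bv=\be_q$. This covers the coefficient changes considered by Pap and Szab\'o (2013). We do not claim the tail criteria of Theorem \ref{T1} for such changes.
\end{remark}

\section{Illustration}\label{illus}

For power tails, the expansions behind Theorem \ref{T1} also give limit laws.

\begin{Cor}\label{pareto}
Assume $\Cmu$, $\PP(\vare'>x)\sim c'x^{-\kappa}$ and $\PP(\vare''>x)\sim c''x^{-\kappa}$, where $\kappa>1$ and $c',c''>0$. Then $R_n/a_n$ converges in distribution as follows.
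\[
\begin{array}{c|c|l}
\kappa&a_n&\text{limit}\\ \hline
1<\kappa<3/2&n^{1/\kappa}&\text{nondegenerate $\kappa$-stable}\\
3/2<\kappa<2&n^{2-2/\kappa}&-1/S,\text{ with $S$ positive $\kappa/2$-stable}\\
\kappa=2&n/\log n&\text{the constant }-r\Delta g/(\rho c'+(1-\rho)c'')\\
2<\kappa<4&n^{2/\kappa}&\text{nondegenerate $\kappa/2$-stable}\\
\kappa=4&(n\log n)^{1/2}&\text{nondegenerate normal}\\
\kappa>4&n^{1/2}&\text{nondegenerate normal}
\end{array}
\]
\end{Cor}

For $\kappa=3/2$, Theorem \ref{T1} gives the exact order $n^{2/3}$, but we do not identify a limit law.

\begin{Pro}\label{counter}
There is a model satisfying $\Cmu$, with $p=1$, $\rho=1/2$ and all innovation moments of order less than four finite, for which $\htau_n-\tau$ does not converge in distribution.
\end{Pro}

Both statements are proved in Section \ref{examples}. As a last example, take $p=1$, $\alpha_1=0$ and $\rho=1/2$, with $\vare'$ uniform on $\{49,51\}$ and $\vare''$ uniform on $\{0,20\}$. Then $m=30$ and $\widetilde\alpha=400/450.5<0.9$. With $x_l=X_l^*-30$, the increments of $W$ for $l\leq0$ are $x_l-\widetilde\alpha x_{l-1}\geq19-21\widetilde\alpha>0$. For $l\geq1$,
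\[
W(l)=-\widetilde\alpha x_0+(1-\widetilde\alpha)(x_1+\dots+x_{l-1})+x_l<0 .
\]
Thus $\cA=\{0\}$ and $\PP(\htau_n=\tau)\to1$.

\appendix

\section{Basic properties of the process}

\subsection{Regression equations}\label{regr}
Within a regime $(\balpha,\vare)$ write
\[
D_k=\sum_{i=1}^p\sum_{j=1}^{X_{k-i}}(\xi_{i,k,j}-\alpha_i),\qquad
\eta_k=\vare_k+D_k,\qquad M_k=\eta_k-\EE\vare_k,
\]
so that
\begin{equation}\label{AR}
\bX_k=\bA\bX_{k-1}+\eta_k\be_1 .
\end{equation}
Let $\cG$ be generated by the initial vector and all the innovations, and let $\cG_k$ be generated by $\cG$ and the Bernoulli variables up to time $k$. Given $\cG_{k-1}$, the variable $D_k$ is a sum of $\bone^\top\bX_{k-1}$ independent centred terms bounded by one. Therefore, with $\balpha_2=(\alpha_i(1-\alpha_i))_{i\leq p}$,
\begin{equation}\label{Dmom}
\EE(D_k\mid\cG_{k-1})=0,\quad
\EE(D_k^2\mid\cG_{k-1})=\balpha_2^\top\bX_{k-1},\quad
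\EE(D_k^4\mid\cG_{k-1})\leq4(\bone^\top\bX_{k-1})^2 .
\end{equation}

A nonzero eigenvalue $z$ of $\bA$ satisfies $\sum_i\alpha_iz^{-i}=1$, so $|z|<1$. Hence the linear map $\bG\mapsto\bG-\bA\bG\bA^\top$ is invertible, and it sends $\bK$ to $\be_1\be_1^\top$. For any companion matrix, $[\be_1,\bA\be_1,\dots,\bA^{p-1}\be_1]$ is triangular with unit diagonal. Thus $\bK$ is positive definite.

\subsection{Moments and ergodicity}

\begin{Lem}\label{mom}
Let $\bX_0$ be deterministic, and let each step of \eqref{model} follow one of the two regimes. There are $C$ and $\lambda\in(0,1)$, depending only on the coefficients, with the following properties.
\begin{enumerate}
\item[\textup{(i)}] For $q\in\{1,2,3,4\}$, $\ \EE(X_k^q\mid\cG)\leq C\bigl(1+\|\bX_0\|^q+\sum_{j=1}^k\lambda^{k-j}\vare_j^q\bigr)$.
\item[\textup{(ii)}] If $X^\circ$ is the solution with the same $\xi$'s and $\vare$'s and initial vector $\bX_0^\circ$, then
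\[
\PP(X_j\neq X_j^\circ\text{ for some }j\geq k)\leq C\lambda^k\|\bX_0-\bX_0^\circ\|.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
Let $\|\cdot\|_q$ be the conditional $L^q$ norm given $\cG$. By \eqref{Dmom} and Jensen's inequality, for every $t>0$,
\[
\|D_k\|_q\leq\|(2\,\bone^\top\bX_{k-1})^{1/2}\|_q\leq t\sum_{i=1}^p\|X_{k-i}\|_q+\frac1{2t}.
\]
Choose $t$ so that $\lambda^p:=\max(\bone^\top\balpha',\bone^\top\balpha'')+pt<1$. Then
$\|X_k\|_q\leq\lambda^p\max_{i\leq p}\|X_{k-i}\|_q+\vare_k+C$, and induction gives
\[
\|X_k\|_q\leq\lambda^k\|\bX_0\|+\sum_{j=1}^k\lambda^{k-j}(\vare_j+C).
\]
Convexity yields (i). Similarly, $\EE|X_k-X_k^\circ|\leq\lambda^p\max_{i\leq p}\EE|X_{k-i}-X^\circ_{k-i}|$, so $\EE|X_k-X_k^\circ|\leq\lambda^k\|\bX_0-\bX_0^\circ\|$. Since the variables are integers, (ii) follows by summation.
\end{proof}

Suppose now that the $\xi$'s and $\vare$'s are indexed by $l\in\ZZ$. The solutions started from zero at time $-k$ increase with $k$ and have bounded means. They therefore converge a.s.\ to a finite solution on $\ZZ$, which we call the \emph{backward solution}. In a single regime it is a shift-equivariant function of an i.i.d.\ sequence, hence stationary and ergodic, jointly with that sequence. Its mean is $\mu/(1-\bone^\top\balpha)$. By Lemma \ref{mom}(i), it has a moment of order $q\in\{2,3,4\}$ whenever $\vare$ does. If $\sigma^2<\infty$, then \eqref{AR} gives $\var\bX_0=(\EE M_0^2)\bK$, which is positive definite. Consequently, so is $\EE(\bY_0\bY_0^\top)$.

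\subsection{A nondegenerate central limit theorem}

\begin{Lem}\label{clt}
Let $X$ be the stationary process of a regime with $\EE\vare^4<\infty$. Let $\tbtheta=(\tbalpha^\top,\tmu)^\top$ be any vector such that the companion matrix of $\tbalpha$ has spectral radius less than one, and put $\bZ_l=(X_l-\tbtheta^\top\bY_l)\bY_l$. Then $\bOmega=\lim_k k^{-1}\var(\bZ_1+\dots+\bZ_k)$ exists and is positive definite, and
\[
k^{-1/2}\sum_{l=1}^k(\bZ_l-\EE\bZ_l)\distr N(\bzero,\bOmega)\qquad\text{as }k\to\infty .
\]
\end{Lem}

\begin{proof}
Fix $\bc=(\bc_0^\top,c_{p+1})^\top$. For $y\in\RR$ and $\bx\in\RR^p$ put
\begin{gather*}
f(y,\bx)=(y-\tbalpha^\top\bx-\tmu)(\bc_0^\top\bx+c_{p+1}),\qquad
\bx^+=(y,x_1,\dots,x_{p-1})^\top,\\
u=y-\balpha^\top\bx-\mu,\qquad \sigma^2(\bx)=\balpha_2^\top\bx+\sigma^2 .
\end{gather*}
The transition operator $\Pi$ of $(\bX_l)$ preserves polynomials of degree at most two. If $h$ is a linear or quadratic form, then $\Pi h(\bx)$ equals $h(\bA\bx)$ plus terms of lower degree. As $\bA^k\to\bzero$, the operator $I-\Pi$ is invertible on these polynomials modulo constants. So there are a polynomial $h$ of degree at most two and a constant $\bar f$ with
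\[
h(\bx)-\Pi h(\bx)=\EE(f(X_1,\bX_0)\mid\bX_0=\bx)-\bar f .
\]
The polynomial $f-\bar f-h(\bx)+h(\bx^+)$ has conditional mean zero at every $\bx\in\NN_0^p$. Expanding it in powers of $u$, we obtain the polynomial identity
\begin{equation}\label{cob}
f(y,\bx)-\bar f=h(\bx)-h(\bx^+)+\phi(y,\bx),\qquad
\phi(y,\bx)=t\bigl(u^2-\sigma^2(\bx)\bigr)+\ell(\bx)u,
\end{equation}
where $t\in\RR$ and $\ell$ is affine. The variables $\phi_l=\phi(X_l,\bX_{l-1})$ are stationary, ergodic, square-integrable martingale differences. For any such sequence $k^{-1/2}\sum_{l=1}^k\phi_l\distr N(0,\EE\phi_1^2)$ (Billingsley, 1961). The terms with $h$ telescope and are square-integrable. By the Cram\'er--Wold device this proves the convergence statements, with $\bc^\top\bOmega\bc=\EE\phi_1^2$.

Suppose that $\phi_1=0$ a.s. We must show that $\bc=\bzero$, and we first show that $\ell$ is constant. Note that $\sigma^2(\bX_0)>0$ a.s., because $\sigma^2=0$ forces $\balpha\ne\bzero$ and $X_l\geq1$.

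If $t=0$, then $\ell(\bX_0)=0$ a.s. Since $\var\bX_0$ is positive definite, $\ell\equiv0$.

If $t\neq0$, then the law of $M_1$ given $\bX_0$ has a.s.\ at most two atoms. This excludes $\alpha_q>0$ for every $q$. Indeed, in that case $M_1$ would, with positive probability, contain two conditionally independent nonconstant summands, and so take at least three values. These are the innovation and one Bernoulli variable if $\sigma^2>0$, and two Bernoulli variables if $\sigma^2=0$, since then $\PP(X_{1-q}\geq2)>0$. Hence $\balpha=\bzero$, and $M_1$ is independent of $\bX_0$. For a nonzero atom $u$ of $M_1$ we get $\ell(\bX_0)=-t(u^2-\sigma^2)/u$ a.s., so $\ell$ is again constant.

The homogeneous quadratic part of \eqref{cob} therefore reads
\[
(y-\tbalpha^\top\bx)\,\bc_0^\top\bx=h_2(\bx)-h_2(\bx^+)+t(y-\balpha^\top\bx)^2,
\]
where $h_2$ is the quadratic part of $h$. For small $|w|$ there is a centred, causal, stationary Gaussian AR($p$) process with coefficients $\tbalpha+w\bc_0$ and unit noise variance. Substitute $p+1$ consecutive values of it for $(y,\bx)$ and take expectations. This gives
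\[
w\,\EE(\bc_0^\top\bx)^2=t\,\EE(y-\balpha^\top\bx)^2,
\]
and the last expectation is at least one. The choice $w=0$ gives $t=0$, hence $\ell\equiv0$. A choice $w\neq0$ then gives $\bc_0=\bzero$. Finally, putting $\bx=y\bone$ in \eqref{cob} shows that $c_{p+1}(1-\bone^\top\tbalpha)y$ is constant in $y$. As $1$ is not an eigenvalue of the companion matrix of $\tbalpha$, we have $\bone^\top\tbalpha\neq1$. Hence $c_{p+1}=0$.
\end{proof}

\section{The process under the alternative hypothesis}

We may and do assume that $\bX_0$ is deterministic. Indeed, its law is fixed and discrete, and our limits do not depend on it. Conditional convergence and tightness thus imply their unconditional versions. Conversely, an unconditional $\OP$ or $\oP$ bound remains valid given any atom of $\bX_0$.

\subsection{Coupling with the stationary processes}\label{coupling}
Take independent variables $\xi^*_{i,l,j},\vare^*_l$, $l\in\ZZ$, following the first regime for $l\leq0$ and the second for $l\geq1$. We call them the noise at time $l$. Let $X^*$ be the backward solution, and realize the $n$-th sample by using the noise at time $k-\tau$ in step $k$.

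Construct $X'$ from the same noise for $l\leq0$ and $X''$ from the same noise for $l\geq1$, with fresh independent noise at the remaining times. Then $X'_l=X^*_l$ for $l\leq0$. Lemma \ref{mom}(ii) gives, uniformly in $n$,
\begin{equation}\label{coal}
\PP(X_j\ne X^*_{j-\tau}\text{ for some }j\geq k)+\PP(X^*_l\neq X''_l\text{ for some }l\geq k)\leq C\lambda^k .
\end{equation}
For an arbitrary function $f$ write $f_k=f(X_k,\bX_{k-1},\vare_k)$, and let $f'_l,f''_l$ be the corresponding stationary sequences. Then
\begin{equation}\label{replace}
\sum_{k=1}^\tau|f_k-f'_{k-\tau}|+\sum_{k=\tau+1}^n|f_k-f''_{k-\tau}|=\OP(1).
\end{equation}
To see this, fix $L$. For large $n$, outside an event of probability $C\lambda^L$, only the first $L+p$ terms of each sum can be nonzero. These terms are tight because their integer arguments have bounded means. In particular, the weak law of large numbers holds on each of the two segments for every $f$ that is integrable under the corresponding stationary law.

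\subsection{Expansions of the estimates}\label{estim}
Under $\Cmu$, put $w_k=\mathbf 1_{\{k\leq\tau\}}-\tau/n$ and
\[
V_n=\sum\vare_k^2,\qquad B_n=\Bigl(n+\sum\vare_k^3\Bigr)^{1/2},\qquad
L_n=\sum w_k(\vare_k-\EE\vare_k),\qquad \bJ_n=\sum\bX_{k-1}D_k .
\]
Sums without limits run over $1\leq k\leq n$. Division by $V_n$ is understood on $\{V_n>0\}$, whose probability tends to one. By \eqref{Dmom} and Lemma \ref{mom}(i),
\begin{equation}\label{Jbound}
\EE(\|\bJ_n\|^2\mid\cG)\leq C\sum\EE(\|\bX_{k-1}\|^3\mid\cG)\leq CB_n^2,\qquad B_n^2\leq n+V_n^{3/2}.
\end{equation}
Thus $\bJ_n=\OP(B_n)$, without any further moment assumption.

\begin{Lem}\label{expand}
Under $\Cmu$ or $\Cth$, $\bQ_n$ is invertible with probability tending to one, and $\hbtheta_n\stoch\tbtheta$. Under $\Cmu$ with $s^2<\infty$,
\begin{align}
\hbalpha_n-\tbalpha&=-\Bigl(\frac{\tbalpha-\balpha}{s^2+g}+\oP(1)\Bigr)\frac{V_n-\EE V_n}{n}+\OP(B_n/n),\label{ealpha}\\
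\hmu_n-\tmu&=-m\bone^\top(\hbalpha_n-\tbalpha)+\OP(n^{-1/2}),\label{emu}\\
S_\tau-n\psi&=\Bigl(\frac{r\Delta g}{(s^2+g)^2}+\oP(1)\Bigr)(V_n-\EE V_n)+\OP(B_n).\label{efin}
\end{align}
Under $\Cmu$ with $s^2=\infty$,
\begin{equation}\label{einf}
S_\tau-n\psi=L_n-\bigl(r\Delta g+\oP(1)\bigr)\frac{n^2}{V_n}
-\bigl(r\bK^{-1}\bdelta+\oP(1)\bigr)^\top\frac{n\bJ_n}{V_n}+\OP(n^{1/2}).
\end{equation}
\end{Lem}

\begin{proof}
If the variances are finite, \eqref{replace} gives $\bQ_n/n\stoch\tbQ$ and $n^{-1}\sum X_k\bY_k\stoch\rho\bC'\btheta'+(1-\rho)\bC''\btheta''$. So $\hbtheta_n$ converges to the vector in \eqref{const2}. From now on assume $\Cmu$, and let $\tbtheta$ be given by \eqref{const}.

Define
\[
\oX=\frac1n\sum\bX_{k-1},\quad
\bG=\sum(\bX_{k-1}-\oX)(\bX_{k-1}-\oX)^\top,\quad
\bb=\sum w_k\bX_{k-1},\quad
\bz=\sum(\bX_{k-1}-\oX)\eta_k .
\]
We have $\sum w_k=0$ and $\sum w_k^2=nr+\OO(1)$, and $\EE\vare_k-\Delta w_k$ does not depend on $k$. Therefore
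\begin{equation}\label{zdec}
\bz=\Delta\bb+\bJ_n+\sum\bX_{k-1}(\vare_k-\EE\vare_k)-\oX\sum M_k .
\end{equation}
The matrix $\bQ_n$ is invertible exactly when $\bG$ is. In that case the normal equations give $\sum\hM_k=0$ and
\begin{equation}\label{exact}
\begin{gathered}
\hbalpha_n-\balpha=\bG^{-1}\bz,\qquad \hmu_n=\frac1n\sum X_k-\hbalpha_n^\top\oX,\\
S_\tau=\sum w_k\hM_k=nr\Delta+L_n+\sum w_kD_k-\bb^\top(\hbalpha_n-\balpha)+\OO(1).
\end{gathered}
\end{equation}

The $D_k$ are martingale differences with bounded variances, so their sums over either segment are $\OP(n^{1/2})$. Consequently
\[
\nu_n:=1+\Bigl|\sum_{k\leq\tau}M_k\Bigr|+\Bigl|\sum_{\tau<k\leq n}M_k\Bigr|
\]
is $\oP(n)$, and it is $\OP(n^{1/2})$ if $s^2<\infty$. Sum \eqref{AR} over each segment, and use $\bone-\bA\bone=(1-a)\be_1$ and the tightness of $\bX_\tau$ and $\bX_n$. This yields
\begin{equation}\label{means}
\oX=m\bone+\OP(\nu_n/n),\qquad \bb=nr\bdelta+\OP(\nu_n).
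\end{equation}
Next, centre both sides of \eqref{AR} at their sample means and sum the outer squares. Replacing $\bX_{k-1}$ by $\bX_k$ in the definitions of $\oX$ and $\bG$ changes $\bG$ by $\OP(1)$. With $\bar\eta=n^{-1}\sum\eta_k$ we thus obtain
\begin{equation}\label{lyap}
\bG-\bA\bG\bA^\top=\bA\bz\be_1^\top+\be_1\bz^\top\bA^\top+\sum(\eta_k-\bar\eta)^2\,\be_1\be_1^\top+\OP(1),
\end{equation}
where
\begin{equation}\label{eta}
\sum(\eta_k-\bar\eta)^2=V_n+2\sum\vare_kD_k+\sum D_k^2-n\bar\eta^2 .
\end{equation}

\emph{Finite variances.} By \eqref{Dmom} and Lemma \ref{mom}(i), each of $\bX_{k-1}(\vare_k-\EE\vare_k)$, $\vare_kD_k$ and $D_k^2-\balpha_2^\top\bX_{k-1}$ is a martingale difference sequence with bounded variances. So \eqref{zdec}, \eqref{means} and \eqref{eta} give
\[
\bz=nr\Delta\bdelta+\OP(B_n),\qquad
\sum(\eta_k-\bar\eta)^2=n(s^2+r\Delta^2)+V_n-\EE V_n+\OP(n^{1/2}).
\]
Since $\bdelta=\bA\bdelta+\Delta\be_1$, we have
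\[
\bdelta\bdelta^\top-\bA\bdelta\bdelta^\top\bA^\top
=\Delta(\bA\bdelta\be_1^\top+\be_1\bdelta^\top\bA^\top)+\Delta^2\be_1\be_1^\top .
\]
Solving \eqref{lyap} therefore gives
\[
\bG=n\bGamma+(V_n-\EE V_n)\bK+\OP(B_n),\qquad \bGamma=s^2\bK+r\bdelta\bdelta^\top .
\]
Here $V_n-\EE V_n=\oP(n)$, and $B_n=\OP(n^{3/4})$ by \eqref{Jbound}. Hence $\bG/n\stoch\bGamma$. Also $\bGamma^{-1}\bdelta=\bK^{-1}\bdelta/(s^2+g)$, so
\[
\bGamma(\tbalpha-\balpha)=r\Delta\bdelta,\qquad
\bGamma^{-1}\bK(\tbalpha-\balpha)=\frac{\tbalpha-\balpha}{s^2+g}.
\]
Inserting these relations in $\hbalpha_n-\tbalpha=\bG^{-1}(\bz-\bG(\tbalpha-\balpha))$ proves \eqref{ealpha}. Now \eqref{emu} and \eqref{efin} follow from \eqref{exact} and \eqref{means}, because $L_n=\OP(n^{1/2})$ and
\begin{equation}\label{psiid}
r\bdelta^\top(\tbalpha-\balpha)=\frac{r\Delta g}{s^2+g}=r\Delta-\psi .
\end{equation}

\emph{Infinite variance.} Now $V_n/n\stoch\infty$, so $B_n=\oP(V_n)$. The variable $\bX_{k-1}(\vare_k-\EE\vare_k)$ is integrable and centred under both stationary laws, since its two factors are independent. By \eqref{replace} its sum is $\oP(n)$. Thus
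\[
\bz=nr\Delta\bdelta+\bJ_n+\oP(n)=\oP(V_n).
\]
Both $\EE D_k^2$ and $\EE|\vare_kD_k|=\EE\vare_k\EE|D_k|$ are bounded, so \eqref{eta} equals $V_n+\OP(n)$. By \eqref{lyap}, $\bG=V_n(\bK+\oP(1))$. It follows that $\hbalpha_n\stoch\balpha=\tbalpha$, $\hmu_n\stoch\tmu$, and
$\bG^{-1}\bb=(n/V_n)(r\bK^{-1}\bdelta+\oP(1))$.
Substitution in \eqref{exact} gives \eqref{einf}, since $\psi=r\Delta$.
\end{proof}

The two definitions of $\tbtheta$ agree when both apply, since both are limits of $\hbtheta_n$. Furthermore,
\begin{equation}\label{drift}
\EE(\bv^\top\bZ_0')=\frac\psi\rho,\qquad \EE(\bv^\top\bZ_0'')=-\frac{\psi}{1-\rho}.
\end{equation}
For the constants in \eqref{const2}, this follows from
\[
\EE\bZ_0'=\bC'(\btheta'-\tbtheta)=(1-\rho)\bC'\tbQ^{-1}\bC''(\btheta'-\btheta''),\qquad
\rho\EE\bZ_0'+(1-\rho)\EE\bZ_0''=\bzero .
\]
For those in \eqref{const}, identity \eqref{psiid} holds also when $s^2=\infty$, and it gives $\psi=r\Delta(1-\bone^\top\tbalpha)/(1-a)$. Then \eqref{drift} follows from $\EE(\bv^\top\bZ_0')=(\EE X_0'-m)(1-\bone^\top\tbalpha)$ and its analogue for the second regime. In particular, the two definitions of $\psi$ agree, and $\bone^\top\tbalpha<1$ under $\Cmu$.

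\subsection{Localization of the maximum}

\begin{Lem}\label{local}
Under $\Cmu$ or $\Cth$, the set $\cA$ is a.s.\ finite and nonempty. With probability tending to one, $\htau_n-\tau$ is the smallest minimizer of $(\hbtheta_n-\tbtheta)^\top\bU(l)$ over $l\in\cA$. Moreover, $T_n-S_\tau\stoch\max W$.
\end{Lem}

\begin{proof}
The increments of $W$ and $\bU$ are integrable under both stationary laws. Under $\Cmu$ this needs only first moments, because $\bv^\top\bY_l=1$. By \eqref{coal}, a.s.\ $X^*_l=X''_l$ for all large $l$. The ergodic theorem and \eqref{drift} give, almost surely,
\[
\lim_{l\to-\infty}\frac{W(l)}{|l|}=-\frac\psi\rho,\qquad
\lim_{l\to\infty}\frac{W(l)}{l}=-\frac\psi{1-\rho},\qquad \|\bU(l)\|=\OO(|l|).
\]
Hence $\cA$ is finite and nonempty. Let $l_0=\min\cA$. There is a random $\vartheta>0$, not depending on $n$, such that
\[
W(l)\leq W(l_0)-\vartheta(1+|l|)\quad(l\notin\cA),\qquad
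\|\bU(l)\|\leq(1+|l|)/\vartheta\quad(l\in\ZZ).
\]
Put $W_n(l)=W(l)-(\hbtheta_n-\tbtheta)^\top\bU(l)$. With probability tending to one we have $\|\hbtheta_n-\tbtheta\|\leq\vartheta^2/(4+2|l_0|)$, and then
\begin{equation}\label{gap}
W_n(l)\leq W_n(l_0)-\vartheta(1+|l|)/2\qquad\text{for all }l\notin\cA .
\end{equation}
For $1-\tau\leq l\leq n-\tau$ write $S_{\tau+l}-S_\tau=W_n(l)+\omega_n(l)$. The remainder $\omega_n$ arises only from the discrepancy between $X_k$ and $X^*_{k-\tau}$. By \eqref{coal}, with probability tending to one it vanishes for all $l\geq-\tau/2$. By \eqref{replace} and the tightness of $\hbtheta_n$, $\max_l|\omega_n(l)|=\OP(1)$. For $l<-\tau/2$, the gap in \eqref{gap} is at least $\vartheta\tau/4$, which tends to infinity. Finally, $\cA\subset[-\tau/2,n-\tau]$ for all large $n$.

So, with probability tending to one, every maximizer of $l\mapsto S_{\tau+l}$ lies in $\cA$, and on $\cA$ we have
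$S_{\tau+l}-S_\tau=\max W-(\hbtheta_n-\tbtheta)^\top\bU(l)$. This proves the lemma.
\end{proof}

Consequently, \eqref{efin} and \eqref{einf} remain valid with $R_n$ on the left.

\subsection{Gaussian fluctuations}

\begin{Lem}\label{gauss}
Assume $\Cmu$ or $\Cth$, and $\EE\vare'^4+\EE\vare''^4<\infty$. Conditionally on any event in $\sigma(X^*)$ of positive probability,
\[
\bigl(n^{-1/2}R_n,\ n^{1/2}(\hbtheta_n-\tbtheta)\bigr)\distr(R,\bzeta).
\]
Moreover, $\var R>0$ and $\bzeta$ has a density.
\end{Lem}

\begin{proof}
We first check the hypothesis of Lemma \ref{clt} for the companion matrix $\tbA$ of $\tbalpha$. Consider the stationary process that equals $X'$ with probability $\rho$ and $X''$ otherwise. By \eqref{const2}, $\tbtheta$ gives its best affine predictor from $p$ lags. The prediction error is uncorrelated with these lags, and its variance satisfies $\tilde s^2\geq\rho\EE M_0'^2+(1-\rho)\EE M_0''^2>0$. The covariance matrix $\bGamma$ of the lag vector therefore satisfies $\bGamma=\tbA\bGamma\tbA^\top+\tilde s^2\be_1\be_1^\top$.

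Let $\bs y^*\tbA=z\bs y^*$ with $\bs y\neq\bzero$, where $\bs y^*$ is the conjugate transpose. The vectors $\tbA^j\be_1$ span the space, so $\bs y^*\be_1\neq0$. Hence $(1-|z|^2)\bs y^*\bGamma\bs y=\tilde s^2|\bs y^*\be_1|^2>0$, and $|z|<1$. Lemma \ref{clt} shows that $\bOmega'$ and $\bOmega''$ exist and are positive definite. Since $\bv\ne\bzero$, the last sentence of the lemma follows.

Put $\bZ_k=(X_k-\tbtheta^\top\bY_k)\bY_k$ and
\[
\bN_n'=n^{-1/2}\Bigl(\sum_{k=1}^\tau\bZ_k-n\rho\EE\bZ_0'\Bigr),\qquad
\bN_n''=n^{-1/2}\Bigl(\sum_{k=\tau+1}^n\bZ_k-n(1-\rho)\EE\bZ_0''\Bigr).
\]
By \eqref{replace} and Lemma \ref{clt}, these converge in distribution to $\bN'$ and $\bN''$, respectively. To obtain independence, fix $L$ and let $k_n=\lfloor n^{1/4}\rfloor$.
\begin{itemize}
\item Up to $\oP(1)$, $\bN'_n$ equals $n^{-1/2}\sum_{-\tau<l\leq-k_n}(\bZ'_l-\EE\bZ_0')$. This uses only the noise at times $l\leq-k_n$.
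\item By Lemma \ref{mom}(ii), with probability tending to one $(X_l^*)_{|l|\leq L}$ agrees with the solution restarted from zero at time $-k_n$. This uses only the noise at times $-k_n<l\leq L$.
\item By the same lemma, restarting from zero at time $L$ changes the sum in $\bN_n''$ by $\OP(1)$. So, up to $\oP(1)$, $\bN_n''$ uses only the noise at times $l>L$.
\end{itemize}
The three approximations are independent. Thus $(\bN_n',\bN_n'')\distr(\bN',\bN'')$ conditionally on any cylinder event of $X^*$ of positive probability. Approximation in measure extends this to all events in $\sigma(X^*)$ of positive probability.

It remains to use the identities
\[
n^{1/2}(\hbtheta_n-\tbtheta)=(\bQ_n/n)^{-1}(\bN_n'+\bN_n''),\qquad
\frac{S_\tau-n\psi}{n^{1/2}}=\bv^\top\bN_n'-\bv^\top\frac{\bQ_\tau}{n}\,n^{1/2}(\hbtheta_n-\tbtheta).
\]
Since $\bQ_n/n\stoch\tbQ$, $\bQ_\tau/n\stoch\rho\bC'$ and $T_n-S_\tau=\OP(1)$, they give the limit in \eqref{limits}.
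\end{proof}

\subsection{Proof of Theorem \ref{T1}}
By \eqref{Jbound} and the law of large numbers, the right sides of \eqref{efin} and \eqref{einf} are $\oP(n)$. Hence $T_n/n\stoch\psi$. Write $\beta=1-\gamma$.

\medskip
\emph{Part \textup{(i)}.} Let $b\in(1/2,1)$. By Lemma \ref{iid}, applied to $\vare_k^2-\EE\vare_k^2$,
\begin{equation}\label{Vb}
V_n-\EE V_n=\OP(n^b)\quad\Longleftrightarrow\quad\oF(x)=\OO(x^{-2/b}).
\end{equation}
By the same lemma, these conditions imply $\sum\vare_k^4=\OP(n^{2b})$. As $\sum\vare_k^3\leq(V_n\sum\vare_k^4)^{1/2}$, they also imply
\begin{equation}\label{Bb}
B_n=\OP(n^{1/4+b/2})=\oP(n^b).
\end{equation}
Sufficiency for $\gamma<1/2$ now follows from \eqref{efin} with $b=\beta$. Sufficiency for $\gamma=1/2$ and the normal limit follow from Lemma \ref{gauss}.

Conversely, let $R_n=\OP(n^\beta)$ with $\beta\in[1/2,1)$. The coefficient in \eqref{efin} has a positive limit, so
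\begin{equation}\label{boot}
V_n-\EE V_n=\OP(n^\beta+B_n).
\end{equation}
Since $B_n=\OP(n^{3/4})$, the conditions in \eqref{Vb} hold with $b=\max(\beta,3/4)$. Whenever they hold with $b$, \eqref{Bb} and \eqref{boot} show that they hold with $\max(\beta,1/4+b/2)$. The map $b\mapsto1/4+b/2$ halves the distance to $1/2$.

If $\beta>1/2$, we therefore reach $b=\beta$ in finitely many steps, which is the required tail bound. If $\beta=1/2$, we reach some $b<2/3$, so the third moments are finite and $B_n=\OP(n^{1/2})$. Then \eqref{boot} and Lemma \ref{iid} show that the fourth moments are finite.

Finally, a bound with $\gamma>1/2$ would imply the bound with $\gamma=1/2$. It would therefore imply the nondegenerate normal limit, which is a contradiction.

\medskip
\emph{Part \textup{(ii)}.} First let $\beta\in[2/3,1)$, and suppose that $\oF(x)=\OO(x^{-1/\beta})$. By Lemma \ref{iid}, $L_n=\OP(n^\beta)$ and $V_n=\OP(n^{2\beta})$. Put $\Theta_n=n^{1+\gamma}/V_n$. By \eqref{Jbound}, $n\bJ_n/V_n=\OP(nV_n^{-1/4})$, and
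\[
nV_n^{-1/4}=\bigl(V_n^{1/2}\cdot n^2/V_n\bigr)^{1/2}=\OP(n^\beta\Theta_n^{1/2}).
\]
So \eqref{einf} becomes
\[
n^{-\beta}R_n=-(r\Delta g+\oP(1))\Theta_n+\OP(1+\Theta_n^{1/2}).
\]
This sequence is tight if and only if $\Theta_n$ is tight. By Lemma \ref{small}, that is equivalent to the stated condition on $H$. It remains to prove that the tail bound is necessary and that $R_n\neq\oP(n^{2/3})$.

Both facts follow from one claim. \emph{There is $y_0>0$ with the following property. Let $\vare$ be $\vare'$ or $\vare''$, let $x_j\to\infty$ with $q_j=\PP(\vare>x_j)>0$, and let $n_j=\lfloor t/q_j\rfloor$ for some fixed $t>0$. If $n_j\leq y_0x_j^{3/2}$ for large $j$, then}
\begin{equation}\label{claim}
\liminf_{j\to\infty}\PP(|R_{n_j}|\geq rx_j/8)>0 .
\end{equation}

To prove it, use \eqref{Jbound} to choose $C_0$ with $\PP(\|\bJ_n\|>C_0B_n\mid\cG)\leq1/2$ for all $n$. Write $n=n_j$ and $x=x_j$. The event in Lemma \ref{jump} belongs to $\cG$, so
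\[
\{|L_n|\geq rx/4,\ V_n\geq x^2,\ \|\bJ_n\|\leq C_0B_n\}
\]
has probability bounded away from zero for large $j$. On this event, for large $j$, we have $V_n\geq n$ and
\[
\frac{n^2}{V_n}\leq y_0^2x,\qquad
\frac{n\|\bJ_n\|}{V_n}\leq\sqrt2\,C_0\,nV_n^{-1/4}\leq\sqrt2\,C_0\,y_0x .
\]
Also $n^{1/2}=\oo(x)$. After removing an event of probability $\oo(1)$, \eqref{einf} gives
\[
|R_n|\geq\bigl(r/4-r/16-C(y_0+y_0^2)\bigr)x,
\]
where $C$ depends neither on $y_0$ nor on $t$ nor on the sequence $(x_j)$. A sufficiently small $y_0$ proves the claim.

Suppose that $R_n=\OP(n^\beta)$ with $\beta\in[2/3,1)$, but that $\oF(x)\neq\OO(x^{-1/\beta})$. For one of the two innovations there are $x_j\to\infty$ with $x_j^{1/\beta}q_j\to\infty$. With $t=1$ we have $n_j^\beta=\oo(x_j)$, hence also $n_j=\oo(x_j^{3/2})$. Then \eqref{claim} contradicts the bound on $R_n$. This completes the characterization for $\gamma\leq1/3$.

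Finally, suppose that $R_n=\oP(n^{2/3})$. The case $\gamma=1/3$ gives $H(x)\geq cx^{1/2}$ for large $x$. Since $H(x)=\int_0^x2y\oF(y)\,\mathrm dy$, the function $\oF(x)$ is not $\oo(x^{-3/2})$. So for one of the innovations there are $c_1>0$ and $x_j\to\infty$ with $q_j\geq c_1x_j^{-3/2}$. With $t=c_1y_0$ we get $n_j\leq y_0x_j^{3/2}$, and \eqref{claim} contradicts $R_n=\oP(n^{2/3})$. In particular, $\gamma>1/3$ is impossible. \qed

\subsection{Proof of Theorems \ref{T2} and \ref{T3}}
Lemma \ref{local} proves Theorem \ref{T2}(i) and its counterpart under $\Cth$. Under $\Cth$, \eqref{replace}, \eqref{drift} and $\hbtheta_n\stoch\tbtheta$ give $S_\tau/n\stoch\psi$, hence $T_n/n\stoch\psi$.

For (ii), suppose that $W(l)=W(l')$ with $l\neq l'$. Since $X^*$ is integer-valued, this implies
\begin{equation}\label{reson}
\tmu+\bs q^\top\tbalpha=q_0\qquad\text{for some }(q_0,\bs q)\in\mathbb Q^{p+1}.
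\end{equation}
By \eqref{const}, the left side is a rational function of $\rho$. It tends to $\mu''+\bs q^\top\balpha$ as $\rho\downarrow0$ and to $\mu'+\bs q^\top\balpha$ as $\rho\uparrow1$, so it is not constant. Each of the countably many equations \eqref{reson} thus has finitely many solutions $\rho$. For every other $\rho$ the function $W$ is injective, and (i) gives the convergence.

We prove \eqref{joint} under either condition. The pair $(\cA,\bU|_{\cA})$ is $\sigma(X^*)$-measurable and takes countably many values. Condition on one of its atoms. The map sending $\bz$ to the smallest minimizer of $\bz^\top\bU(l)$ over $\cA$ is invariant under positive scaling. It is locally constant outside the finitely many hyperplanes $\bz^\top(\bU(l)-\bU(l'))=0$ with $l,l'\in\cA$ and $\bU(l)\neq\bU(l')$. Since $\bzeta$ has a density, Lemmas \ref{local} and \ref{gauss} and the continuous mapping theorem give \eqref{joint} conditionally. Summing over the atoms proves (iii) and completes the proof of Theorem \ref{T3}.

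For (iv), choose $q$ with $\alpha_q>0$ and $t\geq1$ with $\PP(\vare''=t)>0$. Choose $\bx$ and $C$ such that $\{\bX_0^*=\bx,\ \sup_{l\leq0}W(l)\leq C\}$ has positive probability. Given this event, the path $X_l^*=X_{l-q}^*+t$, $1\leq l\leq k$, has positive probability for every $k$: the relevant Bernoulli variables of lag $q$ equal one and the others equal zero. Along this deterministic path $X_l^*=tl/q+\OO(1)$, so the increments of $W$ are $(1-\bone^\top\tbalpha)tl/q+\OO(1)$. As $\bone^\top\tbalpha<1$, for large $k$ we have $W(k)>\max(C,W(1),\dots,W(L))$. Hence $\PP(\min\cA>L)>0$, and (i) finishes the proof. \qed

\subsection{Proofs for Section \ref{illus}}\label{examples}

\begin{proof}[Proof of Corollary \ref{pareto}]
We use the classical limit theorems for a sum $\Sigma_n$ of $n$ i.i.d.\ nonnegative variables with tail asymptotic to $cx^{-b}$ (Feller, 1971, Chapters VII and XVII):
\begin{itemize}
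\item if $b<1$, then $n^{-1/b}\Sigma_n$ has a positive $b$-stable limit;
\item if $b=1$, then $\Sigma_n/(n\log n)\stoch c$;
\item if $1<b<2$, then $n^{-1/b}(\Sigma_n-\EE\Sigma_n)$ has a nondegenerate $b$-stable limit;
\item if $b=2$, then $(n\log n)^{-1/2}(\Sigma_n-\EE\Sigma_n)\distr N(0,c)$.
\end{itemize}
Apply them to $\vare_k$ and $\vare_k^2$ on the two independent segments.

For $\kappa<2$, the first two terms of \eqref{einf} have orders $n^{1/\kappa}$ and $n^{2-2/\kappa}$, and the third is at most of the order of their geometric mean. The first dominates if $\kappa<3/2$, and the second if $\kappa>3/2$. For $\kappa=2$, the second has order $n/\log n$ and the others are $\OP(n^{3/4})$.

For $2<\kappa\leq4$ use \eqref{efin}. The term $B_n$ is negligible by \eqref{Bb} if $\kappa<4$, and because $B_n=\OP(n^{1/2})$ if $\kappa=4$. The case $\kappa>4$ is contained in Theorem \ref{T1}.
\end{proof}

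\begin{proof}[Proof of Proposition \ref{counter}]
Take $\alpha_1=0$, let $\vare''$ be uniform on $\{0,8\}$, and let $\vare'=9+\chi$. The variable $\chi$ takes the value $z_j=2^{2^j}$ with probability $q_j=j!\,z_j^{-4}$ for $j\geq j_0$. Its remaining mass is placed on $0,1,4$ so that $\EE\chi=1$ and $\EE\chi^2=3$. This is possible for large $j_0$, since the solution of the three linear equations for these masses tends to $(1/2,1/3,1/6)$. All moments of order less than four are finite. Here $m=7$, $s^2=g=9$, $\widetilde\alpha=1/2$ and $\tmu=7/2$.

Put $x_l=X_l^*-7$ and $u(l)=(1,-7)\bU(l)$. Then $x_l\geq2$ for $l\leq0$, and $x_l\in\{-7,1\}$ for $l\geq1$. The increments of $u$ and $W$ are $x_{l-1}$ and $x_l-x_{l-1}/2$, so
\begin{equation}\label{Wu}
W(l)=u(l)/2+x_l-x_0 .
\end{equation}

We first show that $\pi_0:=\PP(\min\cA\leq0<\max\cA)$ is positive. For $L\geq2$ consider the event that $x_l=2$ for $-L\leq l\leq0$, $x_1=1$, and $x_l=-7$ for $2\leq l\leq L$. It has positive probability. On it, $W(0)=W(1)=0$, and $W(l)\leq-|l|$ for all other $|l|\leq L$. Given this event, the two variables
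\[
\sup_{l<-L}\bigl(W(l)-W(-L)\bigr),\qquad \sup_{l>L}\bigl(W(l)-W(L)\bigr)
\]
are a.s.\ finite, and their joint law does not depend on $L$. For large $L$ both are less than $L$ with positive probability, and then $\cA=\{0,1\}$. Thus $\pi_0>0$.

Fix $t\in(0,1)$, and let $j\to\infty$ with $n=2\lfloor t/q_j\rfloor$. Then $n^{1/2}=\oo(z_j^2)$. The number $N_j$ of indices $k\leq\tau$ with $\vare_k=9+z_j$ is asymptotically Poisson with mean $t$. It is asymptotically independent of every event in $\sigma(X^*)$. Indeed, the $X_l^*$ are independent, and deleting a fixed finite set of indices leaves $N_j$ unchanged with probability tending to one.

Since $z_{j+1}=z_j^2$, the innovations larger than $9+z_j$ contribute to $V_n$ a term with expectation $\OO(j)$. Those smaller than $9+z_j$ contribute a term with variance $\OO(n(j-1)!)=\OO(z_j^4/j)$. Therefore
\[
z_j^{-2}(V_n-\EE V_n)=N_j-t+\oP(1).
\]
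The third moments are finite, so $B_n=\OP(n^{1/2})$. By \eqref{ealpha} and \eqref{emu}, uniformly over the finite set $\cA$,
\[
nz_j^{-2}(\hbtheta_n-\tbtheta)^\top\bU(l)=-(N_j-t)u(l)/36+\oP(1).
\]
By \eqref{Wu}, $u(l)+2x_l$ is constant on $\cA$. Also $|N_j-t|\geq\min(t,1-t)$. Lemma \ref{local} now shows that, with probability tending to one, $\htau_n-\tau$ is a point of $\cA$ with smallest $x_l$ if $N_j\geq1$, and with largest $x_l$ if $N_j=0$. Every $x_l$ with $l\geq1$ is smaller than every $x_l$ with $l\leq0$. Along the chosen subsequence we conclude that
\[
\PP(\htau_n>\tau)\to\PP(\min\cA>0)+(1-\mathrm e^{-t})\pi_0 .
\]
This limit depends on $t$, so the integer-valued sequence $\htau_n-\tau$ does not converge in distribution.
\end{proof}

\section{Technical details}

The first lemma is classical; we include a proof for the two-segment form used above.

\begin{Lem}\label{iid}
Let $Y_1,\dots,Y_n$ be independent and centred, distributed as $Y'$ up to time $\tau$ and as $Y''$ afterwards.
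\begin{enumerate}
\item[\textup{(i)}] For $b\in(1/2,1)$, $\sum Y_k=\OP(n^b)$ if and only if $\PP(|Y'|>x)+\PP(|Y''|>x)=\OO(x^{-1/b})$. In that case the sum over each segment is $\OP(n^b)$, and $\sum Y_k^2=\OP(n^{2b})$.
\item[\textup{(ii)}] If $\sum Y_k=\OP(n^{1/2})$, then $Y'$ and $Y''$ have finite variances.
\end{enumerate}
\end{Lem}

\begin{proof}
Assume the tail bound, let $Y$ be $Y'$ or $Y''$, and put $x=tn^b$ with $t\geq1$. Integration of the tail gives
\[
n\PP(|Y|>x)\leq Ct^{-1/b},\qquad
n\EE(|Y|;|Y|>x)\leq Cn^b,\qquad
n\EE(Y^2;|Y|\leq x)\leq Ct^{2-1/b}n^{2b}.
\]
Truncate at $x$ with $t$ large. The inequalities of Chebyshev and Markov give all the asserted upper bounds.

Conversely, let $n^{-b}\sum Y_k$ be tight, with $b\in[1/2,1)$. Its characteristic functions are equicontinuous at zero. If $\varphi$ is the characteristic function of $Y'$, there is therefore $t_0>0$ such that $|\varphi(tn^{-b})|^\tau\geq1/2$ for $|t|\leq t_0$ and all large $n$. Choosing $n=\lfloor(t_0/|u|)^{1/b}\rfloor$ gives $1-|\varphi(u)|^2\leq C|u|^{1/b}$ for small $u$.

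Now $|\varphi|^2$ is the characteristic function of the symmetrization $Y^s$ of $Y'$. If $b=1/2$, Fatou's lemma gives $\EE(Y^s)^2<\infty$. If $b>1/2$, then
\[
\PP(|Y^s|>2/u)\leq\frac1u\int_{-u}^u(1-|\varphi(y)|^2)\,\mathrm dy\leq Cu^{1/b}.
\]
Both conclusions pass to $Y'$ by the inequality $\PP(|Y'-\operatorname{med}Y'|>x)\leq2\PP(|Y^s|>x)$. The same argument applies to $Y''$.
\end{proof}

\begin{Lem}\label{small}
For $\gamma\in(0,1)$, $\ n^{1+\gamma}/V_n=\OP(1)$ if and only if $\liminf_{x\to\infty}x^{-2\gamma/(1+\gamma)}H(x)>0$.
\end{Lem}

\begin{proof}
Since $1-\mathrm e^{-y}\geq\min(y,1)/2$ for $y\geq0$, for large $n$ we have
\[
\PP(V_n\leq x^2)\leq\mathrm e\,\EE\mathrm e^{-V_n/x^2}\leq\exp\bigl(1-cnH(x)/x^2\bigr).
\]
If the lower limit is positive, take $x^2=tn^{1+\gamma}$. Then $\limsup_n\PP(V_n\leq tn^{1+\gamma})\leq\exp(1-ct^{-1/(1+\gamma)})$, which tends to zero as $t\downarrow0$.

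Conversely, suppose that $h_j=x_j^{-2\gamma/(1+\gamma)}H(x_j)\to0$ for some $x_j\to\infty$, and take $n_j=\lfloor x_j^{2/(1+\gamma)}h_j^{-1/2}\rfloor$. Markov's inequality for $\sum\min(\vare_k^2,x_j^2)$ gives
\[
\PP(V_{n_j}\geq x_j^2)\leq n_jH(x_j)/x_j^2\leq h_j^{1/2}\to0 .
\]
Since $x_j^2=\oo(n_j^{1+\gamma})$, the sequence $n^{1+\gamma}/V_n$ is not tight.
\end{proof}

\begin{Lem}\label{jump}
Let $\vare$ be $\vare'$ or $\vare''$, let $x_j\to\infty$ with $q_j=\PP(\vare>x_j)>0$, and let $n_j=\lfloor t/q_j\rfloor$ for a fixed $t>0$. Then
\[
\liminf_{j\to\infty}\PP\bigl(|L_{n_j}|\geq rx_j/4,\ V_{n_j}\geq x_j^2\bigr)>0 .
\]
\end{Lem}

\begin{proof}
Let $N$ count the innovations exceeding $x_j$ in the segment belonging to $\vare$. By the Poisson approximation, $\PP(N=1)$ and $\PP(N=2)$ have positive limits. On this segment $w_k$ equals a constant $w$, and $|w|\geq r$ for large $j$.

Given $N=i$, the sum of the innovations in the segment is distributed as a sum of independent variables, of which $i$ have the law of $\vare$ given $\vare>x_j$ and the others have the law of $\vare$ given $\vare\leq x_j$. By exchanging one summand, we can couple versions $L^{(1)},L^{(2)}$ of $L_{n_j}$ given $N=1$ and $N=2$ so that
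\[
L^{(2)}-L^{(1)}=w(\vare^+-\vare^-),
\]
where $\vare^+>x_j$ and $\vare^-$ has the law of $\vare$ given $\vare\leq x_j$. With probability tending to one, $\vare^-\leq x_j/2$, and then $|L^{(2)}-L^{(1)}|\geq rx_j/2$. Therefore
\[
\sum_{i=1}^2\PP\bigl(|L_{n_j}|\geq rx_j/4\bigm|N=i\bigr)\geq1-\oo(1).
\]
As $N\geq1$ implies $V_{n_j}\geq x_j^2$, the lemma follows.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bai, J. (1997). Estimation of a change point in multiple regression models. \emph{Rev. Econ. Stat., 79}, 551--563.
\item Barczy, M., Basrak, B., Kevei, P., Pap, G., \& Planini\'c, H. (2021). Statistical inference of subcritical strongly stationary Galton--Watson processes with regularly varying immigration. \emph{Stochastic Process. Appl., 132}, 33--75. arXiv:1910.01420.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc., 12}, 788--792.
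\item Cs\"org\H o, M., \& Horv\'ath, L. (1997). \emph{Limit theorems in change-point analysis}. Wiley.
\item Cui, Y., Wu, R., \& Zheng, Q. (2021). Estimation of change-point for a class of count time series models. \emph{Scand. J. Stat., 48}, 1277--1313.
\item Feller, W. (1971). \emph{An introduction to probability theory and its applications} (Vol.~II, 2nd ed.). Wiley.
\item Ferger, D. (2004). A continuous mapping theorem for the argmax-functional in the non-unique case. \emph{Stat. Neerl., 58}, 83--96.
\item Franke, J., Kirch, C., \& Tadjuidje Kamgaing, J. (2012). Changepoints in times series of counts. \emph{J. Time Ser. Anal., 33}, 757--770.
\item Gombay, E. (2008). Change detection in autoregressive time series. \emph{J. Multivariate Anal., 99}, 451--464.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl., 10}, 1174--1176.
\item Hannan, E. J., \& Kanter, M. (1977). Autoregressive processes with infinite variance. \emph{J. Appl. Probab., 14}, 411--415.
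\item Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. \emph{Biometrika, 57}, 1--17.
\item Hu\v skov\'a, M., Pr\'a\v skov\'a, Z., \& Steinebach, J. (2007). On the detection of changes in autoregressive time series I. Asymptotics. \emph{J. Statist. Plann. Inference, 137}, 1243--1259.
\item Kang, J., \& Lee, S. (2009). Parameter change test for random coefficient integer-valued autoregressive processes with application to polio data analysis. \emph{J. Time Ser. Anal., 30}, 239--258.
\item Ling, S. (2016). Estimation of change-points in linear and nonlinear time series models. \emph{Econometric Theory, 32}, 402--430.
\item Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc., 58}, 497--520.
\item Ned\'enyi, F. (2014). A CUSUM type change detection test based on martingale differences. arXiv:1407.4412.
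\item Pap, G., \& Szab\'o, T. T. (2013). Change detection in INAR($p$) processes against various alternative hypotheses. \emph{Comm. Statist. Theory Methods, 42}, 1386--1405. arXiv:1111.2532. (Theorem numbers refer to the arXiv version.)
\item Seijo, E., \& Sen, B. (2011). A continuous mapping theorem for the smallest argmax functional. \emph{Electron. J. Stat., 5}, 421--439.
\item Sheng, D., \& Wang, D. (2024). Inference for multiple change-points in generalized integer-valued autoregressive model. arXiv:2404.13834.
\end{list}

\end{document}
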